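# The Achievable Regret Tails of Contextual Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $1+o(1)$, which high probability guarantees a single algorithm can give in the adversarial bandit problem with $K$ actions, $N$ experts and $T$ rounds. The answer is the family of curves

$$F(x,\delta)=x+\frac{(K-1)T}{8x}\Big(\sqrt{\ln(N/K)}+\sqrt{\ln(N/\delta)}\Big)^2 .$$

For each $x=o(T)$, we give an algorithm whose regret is at most $(1+o(1))F(x,\delta)$ with probability $1-\delta$, for all $\delta$ at once. Conversely, when $N/K$ and $T$ are large, every algorithm lies above one of these curves throughout a wide range of $\delta$. Both statements hold for every $K\ge2$ against adaptive adversaries, and $N$ may be exponentially large. Minimizing over $x$ replaces the bound $6\sqrt{KT\ln(N/\delta)}$ of Exp4.P by the asymptotically exact minimax value.

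## 1 INTRODUCTION

In the contextual bandit problem, a learner repeatedly picks one of $K$ actions and sees the reward of that action alone. It tries to earn nearly as much as the best of $N$ experts. Since the learner must randomize, its regret is a random variable, and its reliability depends on the whole upper tail of that variable.

Beygelzimer, Langford, Li, Reyzin and Schapire [4] proved that their algorithm Exp4.P has regret at most $6\sqrt{KT\ln(N/\delta)}$ with probability $1-\delta$. Neu [10] lowered the constant to $2\sqrt2$, the best published value we know of. These bounds leave open both the true value at one confidence level and the way the guarantees at different levels constrain each other.

This paper answers both questions. Write

$$L(\delta)=\Big(\sqrt{\ln(N/K)}+\sqrt{\ln(N/\delta)}\Big)^2,\qquad F(x,\delta)=x+\frac{(K-1)T\,L(\delta)}{8x}.$$

Our main result is that the curves $F(x,\cdot)$ are the optimal regret tails. Each is attained by an algorithm that is not told $\delta$ (Theorem 6). Any algorithm whatsoever is matched by one of these, simultaneously at all levels in a range such as $N^{-100}\le\delta\le0.99$ (Theorem 7). In particular, the minimax regret at level $\delta$ is asymptotically

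$$\sqrt{(K-1)T/2}\,\Big(\sqrt{\ln(N/K)}+\sqrt{\ln(N/\delta)}\Big).\tag{1}$$

We first give a simpler algorithm, with the running time of Exp4.P, whose explicit bound has leading constant at most $\sqrt2$ (Theorem 3). The lower bound shows that the order $\sqrt{KT\ln(N/\delta)}$ itself cannot be reduced.

**Related work:** The problem and the Exp4 algorithm are due to Auer et al. [2]. For expected regret against a fixed expert, Kale [8] obtained $O(\sqrt{KT\ln(N/K)})$, and Chase, Ito and Mehalel [6] proved a lower bound of the same order. For bandits without advice, Bacchiocchi, Cesari and Colomboni [3] showed that adaptive adversaries force regret of order $\sqrt{KT\ln(K/\delta)}$.

The closest results on several confidence levels are those of Neu [10] and of Gerchinovitz and Lattimore [7]. Without knowing $\delta$, Neu's Exp4-IX guarantees

$$2\sqrt{2KT\ln N}+\big(\sqrt{2KT/\ln N}+1\big)\ln(2/\delta).$$

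With $x=\sqrt{(K-1)T\ln N/2}$, our bound asymptotically divides the first term by at least two and the second by at least four. Gerchinovitz and Lattimore showed, without advice and up to constants, that small expected regret forces a heavy tail. Theorem 7 is a sharp form of this tradeoff for experts.

Our algorithms use the optimistic bonus of [2, 4] and, like [10], do not force exploration. They center rewards at $1/2$, following Zimmert and Lattimore [11], and damp the estimates with an influence function in the style of Catoni [5]. Section 5 borrows multiple learning rates from Koolen and van Erven [9] and increasing rates from Agarwal et al. [1]. Our lower bound freezes the advice until an arm is pulled, as in [6]. It also favors many comparators and withdraws the favor adaptively, as in [3].

**Why Simpler Approaches Fall Short**

The following informal remarks motivate our constructions.

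**Strategy 1:** Control the importance weights by uniform exploration. The exploration needed costs as much as the leading term, so the constant is lost. We damp the estimates instead, in a way that costs nothing at second order.

**Strategy 2:** Prove the lower bound by planting one good expert. The comparator is then fixed in advance, so the learner never pays for a union bound over experts. We plant many good experts and adjust the others so that the learner's observations have exactly the law they would have if nothing were planted. The learner then cannot tell which confidence level is under attack.

## 2 PROBLEM SETTING AND NOTATION

Let $K,N\ge2$. In round $t$, the adversary fixes rewards $r(t)\in[0,1]^K$ and advice $\xi^1(t),\dots,\xi^N(t)$, each a distribution on the arms. It may use the entire past and private randomness. The learner sees the advice, draws an arm $j_t$, and observes $r_{j_t}(t)$. We write $\mathbf E_t$ for expectation given everything that precedes the draw of $j_t$.

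For an algorithm $\mathcal A$, let

$$G_i=\sum_{t=1}^T\xi^i(t)\cdot r(t),\qquad G_{\mathcal A}=\sum_{t=1}^Tr_{j_t}(t),\qquad \mathrm{Reg}=\max_iG_i-G_{\mathcal A}.$$

The guarantee of $\mathcal A$ at level $\delta\in(0,1)$ is

$$R_{\mathcal A}(\delta)=\inf\{R:\ \Pr[\mathrm{Reg}>R]\le\delta\text{ against every adversary}\}.$$

## 3 TWO GENERAL INEQUALITIES

For rates $0<\eta\le\beta$, put

$$\lambda=\eta+\beta,\quad c_1=\frac{2\eta+\beta}6,\quad c_2=\frac{\eta+2\beta}6,\quad \psi(y)=-\frac1\beta\ln\big(1-\beta y+\beta c_2y^2\big).$$

By definition, $e^{-\beta\psi}$ is a quadratic. The first lemma bounds $e^{\eta\psi}$ by another quadratic on the whole line. The total $c_1+c_2=\lambda/2$ is exactly what a Taylor expansion at zero would give.

**Lemma 1.** *For every real $y$, we have $e^{\eta\psi(y)}\le4$ and*

$$e^{\eta\psi(y)}\le1+\eta y+\eta\min\{c_1y^2,\,2|y|\}.$$

*Proof.* Let $P=1+\eta y+\eta c_1y^2$ and $Q=1-\beta y+\beta c_2y^2$. Both are at least $1/4$, because $c_1\ge\eta/3$ and $c_2\ge\beta/3$. Hence $e^{\eta\psi}=Q^{-\eta/\beta}\le4$. Next,

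$$\frac d{dy}\Big(\frac{\ln P}\eta+\frac{\ln Q}\beta\Big)=\frac{(1+2c_1y)Q+(2c_2y-1)P}{PQ}=\frac{2c_1c_2\lambda y^3}{PQ}.$$

The function in parentheses is therefore smallest at $y=0$, where it vanishes. This gives $e^{\eta\psi}\le P$.

For the linear bound, if $y\le0$ then $e^{\eta\psi}\le1$. If $u=\beta y\ge0$, then $Q\ge1-u+u^2/3\ge1/(1+3u)$. Thus $e^{\eta\psi}\le(1+3u)^{\eta/\beta}\le1+3\eta y$. ∎

The second lemma is a standard Chernoff bound.

**Lemma 2.** *Let $V_t\in[0,\kappa]$ be adapted, with $\sum_t\mathbf E_tV_t\le\mu$ almost surely. With probability at least $1-e^{-\ell}$,*

$$\sum_tV_t\le\mu+\sqrt{2\kappa\mu\ell}+\kappa\ell/2 .$$

*Proof.* For $0<u<2$, convexity gives $\mathbf E_te^{uV_t/\kappa}\le\exp((e^u-1)\mathbf E_tV_t/\kappa)$. Also $e^u-1\le u/(1-u/2)$. By Markov's inequality, $\sum_tV_t\le\mu/(1-u/2)+\kappa\ell/u$ with probability at least $1-e^{-\ell}$. Take $u=2v/(1+v)$ with $v=\sqrt{\kappa\ell/(2\mu)}$. ∎

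## 4 A SHARPER HIGH PROBABILITY ALGORITHM

Suppose arm $J$ is drawn from $p$ and earns $r_J$. For each arm $j$ with $p_j>0$, define

$$Y_j=\Big(r_J-\frac12\Big)\Big(\frac{\mathbf 1\{J=j\}}{p_j}-1\Big),\qquad B_j=\frac{\beta e^{\beta/2}}8(1-p_j)+\frac{c_2(1-p_j)^2}{4p_j}.$$

Let $\phi_j=\psi(Y_j)$ if $J=j$, and $\phi_j=Y_j$ otherwise. The *score* of arm $j$ is

$$z_j=\phi_j+\frac1\beta\ln(1+\beta B_j).\tag{2}$$

We will use the facts $\sum_jp_jY_j=0$ and $\sum_jp_j|Y_j|\le1$. In both of our algorithms, an arm with $p_j=0$ is recommended by no expert and can be ignored.

> **Algorithm 1.** Parameters: $0<\eta\le\beta$. Start with $w_i=1$ for all $i$. In each round:
>
> 1. Draw $j_t$ from $p=\sum_iw_i\xi^i(t)/\sum_iw_i$.
> 2. Compute the scores $z(t)$ by (2).
> 3. Multiply each $w_i$ by $\exp(\eta\,\xi^i(t)\cdot z(t))$.

**Theorem 3.** *Let $\ell=\ln(2N/\delta)$ and $R_0=\sqrt{(K-1)T/2}\,(\sqrt{\ln N}+\sqrt\ell)$. Run Algorithm 1 with $\eta=\sqrt{8\ln N/((K-1)T)}$ and $\beta=\sqrt{8\ell/((K-1)T)}$. With probability at least $1-\delta$,*

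$$\mathrm{Reg}\le R_0+\sqrt{6R_0\ell}+32\ell .$$

Two lemmas about a single round drive the proof. The first says that scores are optimistic estimates of the regret.

**Lemma 4.** *For every distribution $\xi$ on the support of $p$,*

$$\mathbf E\exp\big(\beta(\xi\cdot r-r_J-\xi\cdot z)\big)\le1 .$$

*Proof.* By convexity, we may take $\xi$ to be the point mass at $j$. Put $u=r_j-1/2$. The expectation, multiplied by $1+\beta B_j$, equals

$$(1-p_j)e^{\beta u}+p_je^{-\beta\psi(u(1-p_j)/p_j)}=1+(1-p_j)(e^{\beta u}-1-\beta u)+\beta c_2u^2\frac{(1-p_j)^2}{p_j}.$$

Since $|u|\le1/2$ and $e^v-1-v\le v^2e^{|v|}/2$, this is at most $1+\beta B_j$. ∎

The second lemma bounds the growth of the weights.

**Lemma 5.** *If $\lambda\le1$, there are random variables $\Gamma_j\ge0$ such that*

$$e^{\eta z_j}\le1+\eta Y_j+\eta\Gamma_j,\qquad p_j\Gamma_j\le\mathbf 1\{J=j\}+\lambda,\qquad p_j\mathbf E\Gamma_j\le(1+3\lambda)\frac\lambda8(1-p_j).$$

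*Proof.* Let $f_j=\min\{c_1Y_j^2,2|Y_j|\}$ if $J=j$, and $f_j=\eta e^{\eta/2}/8$ otherwise. In both cases $e^{\eta\phi_j}\le1+\eta Y_j+\eta f_j$. Since $(1+\beta B_j)^{\eta/\beta}\le1+\eta B_j$, the first claim holds with $\Gamma_j=f_j+B_je^{\eta\phi_j}$.

For the second claim, note that $p_jB_j\le\lambda/4$. If $J=j$, then $p_jf_j\le1$ and $e^{\eta\phi_j}\le4$. Otherwise $f_j\le\lambda/4$ and $e^{\eta\phi_j}\le2$.

For the third claim, $c_1+c_2=\lambda/2$ gives

$$\mathbf Ef_j+B_j\le e^{\beta/2}\frac\lambda8\Big(1-p_j+\frac{(1-p_j)^2}{p_j}\Big)=e^{\beta/2}\frac\lambda8\cdot\frac{1-p_j}{p_j}.$$

Lemma 1 gives $\mathbf Ee^{\eta\phi_j}\le e^{\eta/2}+3\eta/2\le e^{2\eta}$. Finally, $e^{2\eta+\beta/2}\le e^{5\lambda/4}\le1+3\lambda$. ∎

*Proof of Theorem 3.* As $\mathrm{Reg}\le T$, we may assume $T\ge32\ell$ and $T\ge R_0$. Then $\lambda\le1$ and $(K-1)\lambda=4R_0/T\le4$.

Let $V_t=\sum_jp_j\Gamma_j$ in round $t$. By Lemma 5, $V_t\in[0,6]$. Since $\lambda R_0\le8\ell$, the same lemma gives

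$$\sum_t\mathbf E_tV_t\le(1+3\lambda)R_0/2\le R_0/2+12\ell .$$

By Lemma 2, $\sum_tV_t\le R_0/2+\sqrt{6R_0\ell}+27\ell$ with probability at least $1-\delta/2$.

By convexity, round $t$ multiplies the total weight by at most $\sum_jp_je^{\eta z_j}\le1+\eta V_t$. So for every $i$,

$$\sum_t\xi^i(t)\cdot z(t)\le\frac{\ln N}\eta+\sum_tV_t .$$

Lemma 4, Markov's inequality and a union bound show that, with probability at least $1-\delta/2$, every $i$ satisfies

$$G_i-G_{\mathcal A}\le\sum_t\xi^i(t)\cdot z(t)+\frac\ell\beta .$$

Combine these three bounds and use $(\ln N)/\eta+\ell/\beta=R_0/2$. ∎

## 5 COMPETING AT ALL CONFIDENCE LEVELS AT ONCE

The cost in Lemma 5 depends only on $\eta+\beta$. We can therefore run all splits of a fixed $\lambda$ together, and choose the split suited to $\delta$ in the analysis. We also raise the rates of the few experts that become heavy, which turns $\ln N$ into $\ln(N/K)$.

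> **Algorithm 2.** Parameters: $x>0$ and an integer $M$. Put $\lambda=8x/((K-1)T)$. Make copies $c=(i,h)$ of each expert, for $h=1,\dots,M$, with $w_c=1/(MN)$, $\eta_c=h\lambda/(2M)$ and $\beta_c=\lambda-\eta_c$. In each round:
>
> 1. If $K>M^2$, replace each expert's advice by a point mass sampled from it. Let $\xi^c$ be the resulting advice of copy $c$.
> 2. Put $S=\sum_c\eta_cw_c$ and $\sigma_c=\eta_cw_c/S$. Draw $j_t$ from $p=\sum_c\sigma_c\xi^c$.
> 3. Compute $z^c$ by (2) with rates $\eta_c,\beta_c$. Multiply $w_c$ by $\exp(\eta_c(\xi^c\cdot z^c-\nu_t))$, where $\nu_t\ge0$ is the least number for which the total weight does not increase.
> 4. *Promote* each unpromoted copy with $w_c>M^2/K$: halve its weight and set $\eta_c=\beta_c=M\lambda$.

**Theorem 6.** *For every $\epsilon>0$ there are $M$ and $C$ with the following property. If $N\ge K$ and $0<x\le T/C$, then Algorithm 2 satisfies*

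$$R_{\mathcal A}(\delta)\le(1+\epsilon)F(x,\delta)\qquad\text{for every }\delta\in(0,1)\text{ with }N/\delta\ge C.$$

*Proof.* Take $M$ large and $C=e^{M^3}$. The constants in $O(\cdot)$ are absolute. From $x\le T/M^2$ we get $\lambda\le8/M^2$ and $K\lambda\le16/M^2$, so Lemma 5 applies to every copy.

The total weight starts at $1$ and never increases. Each promotion removes more than $M^2/(2K)$ of it. Thus there are at most $2K/M^2$ promotions. There are none if $K\le M^2$, so promoted copies always have point mass advice.

*The second-order term.* Let $V_t=\sum_c\sigma_c\,\xi^c\cdot\Gamma^c$. This equals $\sum_{c,j}q_{cj}\,p_j\Gamma^c_j$, where $q_{cj}=\sigma_c\xi^c_j/p_j$. We have $\sum_cq_{cj}=1$ for every $j$, and $\sum_jq_{cj}\le1$ for every promoted $c$. Lemma 5 gives

$$V_t\le1+K\lambda+\frac{2K}{M^2}\,2M\lambda\le2,$$

$$\mathbf E_tV_t\le(1+3\lambda)\frac{\lambda(K-1)}8+\frac{2K}{M^2}\,M\lambda=\big(1+O(1/M)\big)\frac xT .$$

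*The normalizer.* Put $A_c=1+\eta_c\,\xi^c\cdot(Y+\Gamma^c)$, which is at least $\exp(\eta_c\xi^c\cdot z^c)$. If $W$ is the current total weight, then

$$\sum_cw_cA_c=W+SV_t,\qquad\sum_c\sigma_cA_c\ge1-M\lambda .$$

For $\nu\ge0$ we have $e^{-\eta_c\nu}\le1-\eta_c\nu/(1+M\lambda\nu)$. So the total weight after an update with normalizer $\nu$ is at most

$$W+SV_t-\frac{S\nu(1-M\lambda)}{1+M\lambda\nu}.$$

Since $V_t\le2$, this is at most $W$ when $\nu=V_t/(1-3M\lambda)$. Hence $\nu_t\le(1+O(1/M))V_t$.

Put $\ell=\ln(4MN/\delta)$. By Lemma 2, with probability at least $1-e^{-\ell}$,

$$\sum_t\nu_t\le\big(1+O(1/M)\big)x+O(M\ell).\tag{3}$$

*One copy.* Fix $c=(i,h)$ and put $\theta=h/(2M)$. Its first phase consists of the rounds up to and including its promotion, or all rounds if it is never promoted. Its second phase consists of the remaining rounds.

Suppose $c$ recommends $j$ in the round of its promotion. Its weight before halving is at most

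$$M^2/K+Sp_j(|Y_j|+\Gamma^c_j)\le M^2/K+3M\lambda\le2M^2/K .$$

So the sum of $\xi^c\cdot z^c-\nu_t$ over the first phase is at most $\ln(2M^3N/K)/(\theta\lambda)$. In the second phase the weight starts above $1/K$ and stays at most $1$, so that sum is at most $(\ln K)/(M\lambda)$.

The phase of a round is known before the round begins. Lemma 4 therefore gives one supermartingale for each phase. Except with probability $e^{-\ell}$, the regret to $c$ in a phase exceeds its total score by at most $\ell/\beta_c$.

Sampling in Step 1 occurs only if $K-1\ge M^2$. By the Azuma–Hoeffding inequality, it lowers the return of expert $i$ by at most $\sqrt{T\ell/2}$, except with probability $e^{-\ell}$.

There are at most $4MN$ exceptional events in all. Write $a=\ln(N/K)$ and $b=\ln(N/\delta)$. With probability at least $1-\delta$, (3) holds and all $i,h$ satisfy

$$G_i-G_{\mathcal A}\le\frac{a+\ln(2M^3)}{\theta\lambda}+\frac\ell{(1-\theta)\lambda}+\frac{\ln K+\ell}{M\lambda}+\sum_t\nu_t+\frac1M\sqrt{\frac{(K-1)T\ell}2}.$$

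*The choice of copy.* Let $L=L(\delta)$, and note that $F(x,\delta)=x+L/\lambda$. Since $\sqrt{a/L}\le1/2$, some $\theta$ lies in $[\sqrt{a/L},\sqrt{a/L}+1/(2M)]$. For this $\theta$,

$$\frac a\theta+\frac b{1-\theta}\le\sqrt{aL}+\frac{\sqrt{bL}}{1-1/M}\le\frac L{1-1/M}.$$

Because $L\ge b\ge M^3$, each of $\ln(2M^3)/\theta$, $\ell-b$ and $(\ln K+\ell)/M$ is $O(L/M)$. In (3) we have $M\ell\le8\ell/(M\lambda)$. The sampling term equals $(2/M)\sqrt{x\ell/\lambda}$, which is at most $(x+\ell/\lambda)/M$. Altogether, $\mathrm{Reg}\le(1+O(1/M))(x+L/\lambda)$. ∎

## 6 A MATCHING LOWER BOUND

For $\epsilon\in(0,1/2)$ and $\ell\ge\ln N$, define the range of confidence levels

$$\mathcal D=\{\delta\le1-\epsilon:\ \epsilon\ell\le\ln(N/\delta)\le\ell\}.$$

For example, $\ell=(\ln N)/\epsilon$ gives $\mathcal D=[N^{1-1/\epsilon},\,1-\epsilon]$.

**Theorem 7.** *For every $\epsilon\in(0,1/2)$ there is $C$ with the following property. Suppose $N\ge CK$, $\ell\ge\ln N$ and $T\ge K^C\ell$. For every algorithm $\mathcal A$ there is a single $x\in(0,C\sqrt{KT\ell}]$ such that*

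$$R_{\mathcal A}(\delta)\ge(1-\epsilon)F(x,\delta)\qquad\text{for all }\delta\in\mathcal D .$$

The construction is summarized by the next lemma, proved in Appendix A. The variable $X$ is essentially what the learner spends on exploration. Put $U=\sqrt{(K-1)T\ell}$.

**Lemma 8.** *For every $\epsilon\in(0,1/2)$ there is $\gamma>0$ such that the following holds for every $\zeta\in(0,1)$, under the hypotheses of Theorem 7 with $C=C(\epsilon,\zeta)$.*

*For any algorithm there are adversaries indexed by $\delta\in\mathcal D$, a random object $\mathcal V$ whose law is the same under all of them, and a function $X=X(\mathcal V)\in[\gamma U/8,U/\gamma]$. Under adversary $\delta$, with probability at least $1-\zeta$ over $\mathcal V$,*

$$\Pr\big[\mathrm{Reg}\ge(1-\epsilon/2)F(X,\delta)\mid\mathcal V\big]\ge\min\{1-\zeta,\ \delta/\zeta\}.\tag{4}$$

*Proof of Theorem 7.* Partition $[\gamma U/8,U/\gamma]$ into $I=I(\epsilon)$ intervals whose endpoints have ratio at most $1+\epsilon/8$. On each interval, $F(\cdot,\delta)$ varies by at most that factor. Put $\zeta=\epsilon/(16I)$.

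Call an interval *heavy* if it contains $X$ with probability at least $4\zeta$. The heavy intervals have total probability at least $1-\epsilon/4$. Among their left endpoints, let $x$ minimize $F(\cdot,1)$. This choice does not depend on $\delta$.

Suppose $\delta\le\zeta$. With probability at least $3\zeta$, (4) holds and $X$ lies in the interval of $x$. So $\mathrm{Reg}>(1-\epsilon)F(x,\delta)$ with probability at least $3(1-\zeta)\delta>\delta$.

Suppose $\delta>\zeta$. For $C$ large, $L(\delta)\le(1+\epsilon/8)L(1)$. Whenever $X$ lies in a heavy interval,

$$F(X,\delta)\ge F(X,1)\ge\frac{F(x,1)}{1+\epsilon/8}\ge\frac{F(x,\delta)}{(1+\epsilon/8)^2}.$$

So $\mathrm{Reg}>(1-\epsilon)F(x,\delta)$ with probability at least $1-\epsilon/4-2\zeta>\delta$. ∎

**Corollary 9.** *Under the hypotheses of Theorem 7, with $C$ enlarged if necessary:*

1. *For every algorithm $\mathcal A$, some instance $\mathcal A'$ of Algorithm 2 satisfies $R_{\mathcal A'}(\delta)\le\frac{1+\epsilon}{1-\epsilon}R_{\mathcal A}(\delta)$ for all $\delta\in\mathcal D$.*
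2. *For each $\delta\in\mathcal D$, the value $\inf_{\mathcal A}R_{\mathcal A}(\delta)$ is within a factor $1\pm\epsilon$ of (1).*

*Proof.* Enlarging the exponent in $T\ge K^C\ell$ makes $\sqrt{KT\ell}/T$ as small as we wish. Theorem 6 then applies to the $x$ of Theorem 7, which gives the first claim. It also applies to $x=\sqrt{(K-1)TL(\delta)/8}$, where $F(\cdot,\delta)$ attains its minimum (1). This gives the second. ∎

These theorems also give the exact price of not knowing $\delta$. Let $[\delta_2,\delta_1]\subseteq\mathcal D$ and $\kappa=L(\delta_2)/L(\delta_1)$. The best $x$ for this interval is the geometric mean of the minimizers at its endpoints. So the smallest achievable worst-case ratio to (1) is asymptotically $(\kappa^{1/4}+\kappa^{-1/4})/2$. For fixed $K$ and $\delta\in[N^{-8},1/2]$, this is $3/\sqrt8\approx1.06$.

## References

[1] A. Agarwal, H. Luo, B. Neyshabur and R. E. Schapire. Corralling a band of bandit algorithms. COLT, 2017.

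[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.

[3] F. Bacchiocchi, T. Cesari and R. Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.

[4] A. Beygelzimer, J. Langford, L. Li, L. Reyzin and R. E. Schapire. Contextual bandit algorithms with supervised learning guarantees. AISTATS, 2011.

[5] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. Annales de l'IHP Probabilités et Statistiques, 2012.

[6] Z. Chase, S. Ito and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.

[7] S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. NIPS, 2016.

[8] S. Kale. Multiarmed bandits with limited expert advice. COLT, 2014.

[9] W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. COLT, 2015.

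[10] G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NIPS, 2015.

[11] J. Zimmert and T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. NeurIPS, 2019.

## A PROOF OF LEMMA 8

Sections A.1–A.3 assume $T\ge N^5\ell$. They prove (4) with $\epsilon/4$ in place of $\epsilon/2$, with $X\ge\gamma U/4$, and for all $\delta\in(0,1)$ satisfying $\epsilon\ell/2\le\ln(N/\delta)\le\ell$. Section A.4 deduces the general case.

Take $\gamma$ small in terms of $\epsilon$, with $1/\gamma$ an integer. Constants in $O(\cdot)$ may depend on $\gamma$. The notation $o(\cdot)$ refers to $N/K\to\infty$, uniformly in the other parameters and in the algorithm.

### A.1 The Adversaries

Set

$$\Delta=\frac{2U}{\gamma^3T},\quad D=\frac{2(K-1)}{\gamma^4},\quad m=\Big\lfloor\frac{\gamma T}D\Big\rfloor,\quad H=\frac3{\gamma^4},\quad n=\Big\lfloor\frac{\gamma(N-1)}{H(K-1)}\Big\rfloor .$$

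These choices give

$$n=\Theta(N/K),\quad n^2\Delta=o(1),\quad n\le\sqrt m,\quad\Delta mD=O(U),\quad\Delta^2m=O(\ell).$$

Arm $K$ is *safe* and always pays $1/2$. Every other arm is *risky* and pays $(1+y)/2$ for a sign $y\in\{-1,1\}$.

On each risky arm, time is cut into *stages*. A stage ends with the first round in which the arm is pulled, or with its $D$-th round if that comes sooner. The first $Hm$ stages of the arm form $H$ consecutive *batches* of $m$ stages.

Each batch has its own $1/\gamma$ *teams* of $n$ experts, with types $g=1,\dots,1/\gamma$. In stage $k$ of its batch, expert $i$ has a bit $\chi_{ik}$. If this bit is $1$, the expert recommends the batch's arm throughout the stage. At all other times it recommends the safe arm. At least one expert belongs to no team, and all such experts always recommend the safe arm.

The *tape* lists, for every stage of every risky arm, the advice bits and the sign $y_k$ used in the final round. We extend it past the end of the game. Under the *null law*, all its entries are independent, signs have mean $-\Delta$, and bits of type $g$ have mean $g\gamma^2$. Let $\tilde y_k$ and $\tilde\chi_{ik}$ denote the entries minus these means.

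Given $\delta$, put

$$a'=\max\{0,\ln(N/K)-5\gamma\ell\},\qquad b'=\ln(N/\delta)-5\gamma\ell .$$

The *active type* is $g=\lfloor(\sqrt{a'}+\sqrt{b'})^2/(4\gamma\ell)\rfloor$, which lies in $\{1,\dots,1/\gamma\}$. Write $\rho=g\gamma^2\le\gamma$ and $L^*=2\rho\Delta^2m$. Then $(1-o(1))4g\gamma\ell\le L^*\le4g\gamma\ell$, and so

$$L(\delta)-23\sqrt\gamma\,\ell\le L^*\le(\sqrt{a'}+\sqrt{b'})^2.\tag{5}$$

Each expert of the active type has an independent hidden bit $s_i$ with mean $\pi_{i0}=e^{-2\gamma\ell}$. For the stages $k=1,\dots,m$ of its batch, define

$$\alpha_{ik}=\frac{2\Delta\,\mathbf 1\{\pi_{i,k-1}\le e^{-\gamma\ell}\}}{1-\pi_{i,k-1}},\qquad\mu_{ik}=\alpha_{ik}(s_i-\pi_{i,k-1}),$$

$$\pi_{ik}=\pi_{i,k-1}\big(1+\alpha_{ik}(1-\pi_{i,k-1})\tilde\chi_{ik}\tilde y_k\big).$$

Always $\alpha_{ik}\le4\Delta$ and $\pi_{ik}\le2e^{-\gamma\ell}$. Given $s$ and the earlier stages, the entries of stage $k$ have density

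$$\prod_{i\text{ in the active team}}(1+\mu_{ik}\tilde\chi_{ik}\tilde y_k)\tag{6}$$

relative to the null law. This product is positive, and averaging over the advice bits shows that it is a density. Stages after the last batch follow the null law.

To play, the adversary draws the advice bits from their marginal under (6) at the start of a stage. In each round of the stage, it draws a fresh sign from the conditional law given those bits. Thus it never looks at the learner's current action.

Whether a round is final is decided without sight of its sign. We may therefore generate $s$ and the tape first, use $y_k$ in the final round, and use conditionally independent copies in the other rounds. Expanding (6) shows that each copy has conditional mean

$$-\Delta+\sum_i\mu_{ik}\tilde\chi_{ik}+O(n^2\Delta^2).\tag{7}$$

Suppose that, given the earlier stages, the $s_i$ are independent with means $\pi_{i,k-1}$. Then (6) averages to $1$ over $s$. By Bayes' rule, the $s_i$ remain independent after the stage, with means $\pi_{ik}$. By induction, *the tape has exactly the null law, for every $\delta$*.

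Let $\mathcal V$ consist of the tape and the learner's random numbers. It determines all of the learner's actions and rewards. Given $\mathcal V$, the hidden bits are independent with means $\pi_{im}$.

### A.2 One Team

Fix a batch and its active team. Let $T_k\le D$ be the number of non-final rounds played in stage $k$. The effect of the other team members on the return of expert $i$ is measured by

$$\Xi_i=\sum_{k=1}^mT_k\chi_{ik}\sum_{i'\ne i}\mu_{i'k}\tilde\chi_{i'k}.$$

**Lemma 10.** *There is $\iota=o(1)$ such that the following holds. Call expert $i$ good if*

1. *$\alpha_{ik}>0$ for all $k$;*
2. *$\Delta\,|\sum_kT_k\tilde\chi_{ik}|\le\gamma U$;*
3. *$\mathbf E[\Xi_i^2\mid\mathcal V]\le\iota U^2$.*

*With probability $1-o(1)$ over $\mathcal V$,*

$$\sum_{i\text{ good}}\pi_{im}\ge\frac n2\,e^{\gamma\ell}\,\frac\delta N .$$

*Proof.* Put $\theta=\sqrt{a'}/(\sqrt{a'}+\sqrt{b'})\le1/2$, and define

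$$u_{ik}=2\Delta\tilde\chi_{ik}\tilde y_k,\qquad\Lambda_{ik}=\prod_{l\le k}(1+u_{il}),\qquad\omega_i=\prod_{k\le m}(1+\theta u_{ik}).$$

Let $Q_i$ be the measure with density $\omega_i$ relative to the actual law. We find experts satisfying condition 1 with total $\omega$-weight at least $3n/4$. We then show that conditions 2 and 3 remove weight $o(n)$.

*Condition 1.* Condition on $y_1,\dots,y_m$. By (5) and $\Delta=o(1)$,

$$\tau:=\sum_k\mathbf Eu_{ik}^2=4\Delta^2\rho(1-\rho)\sum_k\tilde y_k^2\le2(\sqrt{a'}+\sqrt{b'})^2 .$$

Under $Q_i$ the variables $u_{ik}$ are independent. Taylor expansion gives

$$\mathbf E_{Q_i}\ln(1+u_{ik})=\big(\theta-\tfrac12+O(\Delta)\big)\mathbf Eu_{ik}^2,\qquad\mathbf E_{Q_i}\ln(1+\theta u_{ik})=\big(\tfrac{\theta^2}2+O(\Delta)\big)\mathbf Eu_{ik}^2 .$$

In both cases the variances sum to $O(\ell)$. By Kolmogorov's maximal inequality, with $Q_i$-probability $1-O(1/\ell)$,

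$$\max_k\ln\Lambda_{ik}\le\gamma\ell,\qquad\ln\Lambda_{im}\ge(\theta-\tfrac12)\tau-\gamma\ell,\qquad\ln\omega_i\le\tfrac{\theta^2}2\tau+\gamma\ell .$$

Call $i$ *lucky* if these three inequalities hold. A lucky expert satisfies condition 1 and has $\pi_{ik}=\pi_{i0}\Lambda_{ik}$. Since $(1-\theta)^2\tau/2\le b'$, it also satisfies

$$\pi_{im}\ge\omega_i\,e^{-b'-4\gamma\ell}=\omega_i\,e^{\gamma\ell}\delta/N.\tag{8}$$

If $a'=0$, then $\omega_i=1$. Otherwise a lucky expert has $\omega_i\le e^{a'+\gamma\ell}=(N/K)e^{-4\gamma\ell}$. In either case $\omega_i=o(n)$.

Given the signs, the variables $\omega_i\mathbf 1\{i\text{ lucky}\}$ are independent, have mean $1-o(1)$, and are bounded by $o(n)$. By Chebyshev's inequality, their sum is at least $3n/4$ with probability $1-o(1)$. We now drop the conditioning on the signs.

*Condition 2.* Let $A$ be a random matrix with $m$ rows, at most $n$ columns, and entries bounded by $\kappa$. Suppose the entrywise product of any two distinct columns is a martingale difference sequence. Bounding the off-diagonal part of $A^\top A$ by its Frobenius norm gives

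$$\mathbf E\|A\|_{\rm op}^2\le\kappa^2(m+n\sqrt m)\le2\kappa^2m.\tag{9}$$

Apply this to $A_{ki}=\tilde\chi_{ik}$. As $\sum_kT_k^2\le mD^2$,

$$\mathbf E\sum_i\Big(\Delta\sum_kT_k\tilde\chi_{ik}\Big)^2\le2(\Delta mD)^2=O(U^2).$$

So $O(1)$ experts violate condition 2 in expectation. The lucky ones among them have expected total weight $o(n)$.

*Condition 3.* Fix $i$ and work under $Q_i$. The stages remain independent. Within a stage, the bits $\chi_{i'k}$ for $i'\ne i$ remain independent with mean $\rho$, and independent of $(\chi_{ik},y_k)$. The law of $s$ given $\mathcal V$ is unchanged.

Let $\mathcal G_k$ be generated by all of $\mathcal V$ except the stages of this arm that follow stage $k$ of the batch. Then $T_k$ is $\mathcal G_k$-measurable and $\alpha_{i'k}$ is $\mathcal G_{k-1}$-measurable.

Regard $s$ and $\pi_k$ as vectors indexed by $i'\ne i$. Define

$$v_k=(\alpha_{i'k}\tilde\chi_{i'k})_{i'\ne i},\qquad S_k=\sum_{l\le k}T_l\chi_{il}v_l .$$

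By (9) for the matrix with rows $v_k$, we have $\mathbf E_{Q_i}\|S_k\|^2=O((\Delta mD)^2)=O(U^2)$ for every $k$. Summation by parts gives

$$\Xi_i=\langle S_m,s-\pi_m\rangle+\sum_k\langle S_{k-1},\pi_k-\pi_{k-1}\rangle+\sum_k\langle S_k-S_{k-1},\pi_k-\pi_{k-1}\rangle .$$

We bound the three terms in turn.

- Given $\mathcal V$, the first has second moment at most $2e^{-\gamma\ell}\|S_m\|^2$.
- The second is a martingale. Given $\mathcal G_{k-1}$ and $y_k$, the coordinates of $\pi_k-\pi_{k-1}$ are independent, centered and $O(\Delta e^{-\gamma\ell})$. Its second moment is thus $O(m\Delta^2e^{-2\gamma\ell}U^2)=O(\ell e^{-2\gamma\ell}U^2)$.
- The third is always $O(mDn\Delta^2)=O(n\Delta U)$.

Hence $\mathbf E[\omega_i\Xi_i^2]\le\iota^2U^2$ for some $\iota=o(1)$. By Markov's inequality, the experts violating condition 3 have expected total weight at most $\iota n$.

With probability $1-o(1)$, the experts that are both lucky and good therefore have total weight at least $n/2$. Now apply (8). ∎

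### A.3 The Regret

Let $Z$ be the number of stages completed during the game on all risky arms, and put $X_0=\Delta Z/2$. Since $Z\ge(K-1)\lfloor T/D\rfloor$, we have $X_0\ge\gamma U/4$. Define $X=X_0$ if $X_0\le U/\gamma$, and $X=U$ otherwise. This function of $\mathcal V$ does not depend on $\delta$.

*The learner's return.* At most $(K-1)T/D=\gamma U/\Delta$ stages end without a pull. Since the tape has the null law, each risky pull loses $\Delta/2$ relative to the safe arm, in expectation given the learner's observations. The martingale remainder has variance at most $T=o(U^2)$. So with probability $1-o(1)$,

$$T/2-G_{\mathcal A}\ge X_0-\gamma U.\tag{10}$$

If $X_0>U/\gamma$, this already exceeds $F(U,\delta)$, which is at most $3U/2$. From now on, consider $\mathcal V$ with $X_0\le U/\gamma$. Then $Z\le\gamma^2T$.

*Long batches.* The *duration* of a batch is $\sum_kT_k\le\gamma T$. At most $Z/(Hm)\le\gamma(K-1)$ arms complete all their batches. On each other risky arm, all but $\gamma T$ rounds lie in completed batches. So the durations of the completed batches sum to at least

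$$(1-\gamma)^2(K-1)T-Z\ge(1-3\gamma)(K-1)T .$$

Call a completed batch *long* if its duration is at least $(1-4\gamma)(K-1)Tm/Z$. There are at most $Z/m$ completed batches. The long ones therefore have total duration at least $\gamma(K-1)T$, so there are at least $K-1$ of them.

By Markov's inequality, with probability $1-o(1)$, the conclusion of Lemma 10 fails for fewer than $(K-1)/2$ of the $H(K-1)$ batches. Let $\mathcal C$ be the set of good experts in long batches. It is determined by $\mathcal V$, and on this event

$$\Pi:=\sum_{i\in\mathcal C}\pi_{im}\ge\frac{(K-1)n}{4N}\,e^{\gamma\ell}\delta\ge e^{\gamma\ell/2}\delta.\tag{11}$$

Hoeffding's inequality and a union bound over $N\le e^\ell$ experts show that, with probability $1-o(1)$, every active expert also satisfies

$$\sum_k\chi_{ik}y_k\ge-\rho\Delta m-2\sqrt{m\ell}\ge-\gamma U.\tag{12}$$

*The best expert.* Fix $\mathcal V$ satisfying (10)–(12). Take $i\in\mathcal C$ and condition on $s_i=1$. By condition 1, $\mu_{ik}=2\Delta$ for every $k$. By (7), the conditional mean given $s$ of the non-final rounds' contribution to $G_i-T/2$ is

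$$\frac12(1-2\rho)\Delta\sum_kT_k\chi_{ik}+\frac12\Xi_i+o(U).$$

The conditional variance is at most $T=o(U^2)$. The variable $\Xi_i$ does not involve $s_i$, so condition 3 gives $|\Xi_i|\le\gamma U$ with conditional probability $1-o(1)$. Since the batch is long, condition 2 gives

$$\frac\Delta2\sum_kT_k\chi_{ik}\ge(1-4\gamma)\frac{\rho\Delta(K-1)Tm}{2Z}-\frac{\gamma U}2=(1-4\gamma)\frac{(K-1)TL^*}{8X}-\frac{\gamma U}2 .$$

Combining these facts with (10) and (12), we obtain, with conditional probability $1-o(1)$,

$$G_i-G_{\mathcal A}\ge X+(1-6\gamma)\frac{(K-1)TL^*}{8X}-4\gamma U\ge(1-\epsilon/4)F(X,\delta).\tag{13}$$

The last step uses (5), $L(\delta)\ge\epsilon\ell/2$ and $F(X,\delta)\ge U\sqrt\epsilon/2$. It holds once $\gamma$ is small in terms of $\epsilon$ alone.

Let $W$ count the $i\in\mathcal C$ for which $s_i=1$ and (13) holds. Given $\mathcal V$, we have $\mathbf EW\ge(1-o(1))\Pi$ and $\mathbf EW^2\le\mathbf E(\sum_{i\in\mathcal C}s_i)^2\le\Pi+\Pi^2$. By the Cauchy–Schwarz inequality and (11),

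$$\Pr[W>0\mid\mathcal V]\ge(1-o(1))\frac\Pi{1+\Pi}\ge(1-o(1))\frac\delta{\delta+e^{-\gamma\ell/2}}.$$

For $N/K$ large, this is at least $1-\zeta$ when $\delta\ge\zeta/2$, and at least $\delta/\zeta$ otherwise. This settles the case $T\ge N^5\ell$.

### A.4 Exponentially Many Experts

Let $c$ be a large integer and take $C\ge10c+1$. If $N\le K^{2c}$, then $T\ge N^5\ell$, and the previous case applies for $C$ large. Otherwise put

$$P=\Big\lfloor\frac{\ln N}{c\ln K}\Big\rfloor,\quad N'=\lfloor N^{1/P}\rfloor,\quad T'=\lfloor T/P\rfloor,\quad\ell'=\ell/P,\quad\delta'=\delta^{1/P}.$$

Then $K^c\le N'\le K^{2c}$, $T'\ge N'^5\ell'$ and $\epsilon\ell'/2\le\ln(N'/\delta')\le\ell'$. Let $L',U',F'$ be the corresponding quantities. In this section $o(\cdot)$ refers to $c\to\infty$. Each of $PT'/T$, $PL'(\delta')/L(\delta)$ and $PU'/U$ is $1-o(1)$.

Play $P$ periods of $T'$ rounds, each against an independent copy of the adversary for $(N',\delta')$. Use one expert for each of the $N'^P$ ways to select an expert in every period, and pad with duplicates. In any leftover rounds, give all arms equal rewards. The regret is then the sum of the regrets in the periods.

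Let $\mathcal V$ consist of all the tapes and the learner's random numbers. Given the earlier periods, the learner is an algorithm for the smaller game. So period $q$ has a variable $X_q\in[\gamma U'/4,U'/\gamma]$, and the previous case applies to it with some $\zeta'=o(1)$. Put $X=\sum_qX_q$, which lies in $[\gamma U/8,U/\gamma]$.

Say that period $q$ *succeeds* if its regret is at least $(1-\epsilon/4)F'(X_q,\delta')$. Given $\mathcal V$, the periods are independent. By Markov's inequality, with probability $1-o(1)$ over $\mathcal V$, all but $o(P)$ periods have conditional success probability at least $\min\{1-\zeta',\delta'/\zeta'\}$.

If this minimum is $1-\zeta'$, then all but $o(P)$ of those periods succeed with conditional probability $1-o(1)$. Otherwise they all succeed with conditional probability at least $(\delta'/\zeta')^P\ge\delta/\zeta'$.

In a period that does not succeed, we compare with the safe expert. The regret to that expert is determined by $\mathcal V$. By the argument for (10), its negative part has expectation at most $\sqrt{T'}=o(U')$. So with probability $1-o(1)$, these negative parts sum to $o(U)$ over all periods. Also $F'(X_q,\delta')=O(U')$ for every $q$.

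Thus, for $c$ large, with probability at least $1-\zeta$ over $\mathcal V$, the following holds with conditional probability at least $\min\{1-\zeta,\delta/\zeta\}$:

$$\mathrm{Reg}\ge(1-\epsilon/4)\sum_qF'(X_q,\delta')-o(U).$$

Since $\sum_q1/X_q\ge P^2/X$,

$$\sum_qF'(X_q,\delta')\ge X+\frac{(K-1)(PT')(PL'(\delta'))}{8X}=(1-o(1))F(X,\delta).$$

Finally, $F(X,\delta)\ge U\sqrt{\epsilon/2}$, so (4) holds for $c$ large enough. ∎
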